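# Threshold selection by the most stable block for the conditional extreme-value index with random covariates and censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

The threshold of a Hill-type estimator is often chosen by cutting the sequence of estimates into blocks of length $b$ and keeping the block with smallest standard deviation. This rule is analysed for the kernel Hill estimator under random censoring, with a deterministic bandwidth and regular hazard rates. For fixed $b$, the limit law of the selected threshold is obtained, and the estimator is inconsistent unless the response is exactly Pareto. For growing $b$, thresholds are taken among the $m$ observations in the kernel window. A second-order condition with exponent $\theta$, a bias with non-vanishing slope and a small bandwidth are assumed. If $\theta>1$, consistency holds exactly when $b/\log m\to\infty$ and $b/m\to0$. If $\theta<1$, it holds in the window $\log m\ll b\ll(\log m)^{(1+\theta)/(1-\theta)}$ and fails for shorter or longer blocks. The critical constant at the upper end and the exact error inside the window are found. The results also cover the ordinary Hill estimator.

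*Keywords:* Conditional extreme-value index, Hill plot, random censoring, small deviations, threshold selection.

## 1. Introduction

The extreme-value index of a heavy-tailed variable is estimated from the observations above a threshold, and the choice of that threshold largely determines the result. In practice, one plots Hill's (1975) estimator against the number $k$ of exceedances and looks for a flat stretch. When the index depends on a covariate, a threshold is needed at every covariate value, so this inspection has to be automated.

Ndao *et al.* (2016) consider a right-censored response with a random covariate. They divide the kernel Hill estimator of Goegebeur *et al.* (2014) by the local proportion of uncensored exceedances, as Beirlant *et al.* (2007) and Einmahl *et al.* (2008) do without covariates. Their limit theorem concerns a deterministic threshold. Their simulations use a rule adapted from Goegebeur *et al.* (2014): the estimates are grouped into blocks of 15 values of $k$, and the block with smallest standard deviation is retained. In their Table 1, the confidence intervals are roughly halved in length between $n=200$ and $n=800$, as if the rate were parametric. We ask what this rule selects, and which block lengths make it consistent.

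Threshold selection is reviewed by Schneider *et al.* (2021) and Belzile and Davison (2026). Drees and Kaufmann (1998) and Boucheron and Thomas (2015) study rules designed to balance bias and variance. Drees *et al.* (2000) measure how much of a Hill plot lies near the true index. The closest work is Drees *et al.* (2020), who analyse another popular heuristic, the minimum distance rule, and show for Pareto data that the selected sample fraction stays random. Bhattacharya *et al.* (2020) study the consistency of that rule. We know of no asymptotic result for the block rule, even without covariates or censoring.

In this paper, the bandwidth is deterministic and the hazard rates are regular. We first show that blocks of fixed length select a threshold in the body of the distribution, and we find its limit law. We then let the block length $b$ grow, ranking only the $m$ observations in the kernel window. Here we assume a second-order condition with exponent $\theta$, a bias with non-vanishing slope and a small bandwidth. For $\theta<1$, the rule is inconsistent for short blocks, becomes consistent when $b\gg\log m$, and becomes inconsistent again beyond an explicit multiple of $(\log m)^{(1+\theta)/(1-\theta)}$.

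The reason is that a block can be flat in two ways. The mean curve of the plot may be flat there, or the noise may happen to cancel its slope. For $\theta<1$ the mean curve is steepest in the tail, so the rule reaches the tail only through such accidents. These are of the kind studied by Erdős and Rényi (1970) and Csörgő and Révész (1979). We estimate their probability by subdividing blocks, following the method of Mogul'skii (1974).

Section 2 describes the rule and treats a fixed block length. Section 3 deals with growing blocks. Section 4 discusses two examples and Section 5 lists open points. The proofs are in the appendix.

## 2. The selection rule and its asymptotic properties

### 2.1. The estimator and the rule

Let $(X_i,Y_i,C_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,C)$. The covariate $X$ has density $g$ on a bounded set $\mathcal X\subset\mathbb R^p$. The variables $Y\ge1$ and $C\ge1$ are independent given $X$. One observes $X_i$, $Z_i=\min(Y_i,C_i)$ and $\delta_i=1_{\{Y_i\le C_i\}}$. Fix an interior point $x$ of $\mathcal X$. With kernel $K$, bandwidth $h$ and threshold $t$, the estimator of Ndao *et al.* (2016) is

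$$
\frac{\sum_i K((x-X_i)/h)\,\log(Z_i/t)\,1_{\{Z_i>t\}}}{\sum_i K((x-X_i)/h)\,\delta_i\,1_{\{Z_i>t\}}}. \tag{2.1}
$$

The *global* rule, which is theirs, ranks all $m=n$ observations. The *local* rule ranks the $m$ observations with $\|X_i-x\|\le h$. In both cases, let $S_1>\cdots>S_m$ be the ranked values of $\log Z_i$, and let $2\le b<m$. The rule is as follows.

1. For $k<m$, let $\widehat\gamma_k$ be (2.1) with $\log t=S_{k+1}$.
2. Form the blocks $\{(j-1)b+1,\ldots,jb\}$ for $j\le J=\lfloor(m-1)/b\rfloor$. Let $D_j$ be the standard deviation, with divisor $b$, of the estimates in block $j$. Put $D_j=\infty$ if one of them is undefined.
3. Let $j^*$ minimize $D_j$. Put $k^*=(j^*-1)b+\lceil b/2\rceil$ and $\widehat\gamma^*=\widehat\gamma_{k^*}$.

Let $\lambda_1(s|x')$ and $\lambda_2(s|x')$ be the hazard rates of $\log Y$ and $\log C$ given $X=x'$, and let $\lambda=\lambda_1+\lambda_2$. We assume:

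**(C1)** For $i=1,2$, $\lambda_i(\cdot|x')$ is continuous on $[0,\infty)$, and $\sup_s|\lambda_i(s|x')-\lambda_i(s|x)|\le c_\lambda\|x'-x\|$ for all $x'\in\mathcal X$. Moreover, $\lambda_1(\cdot|x)>0$, and $\lambda_i(s|x)\to1/\gamma_i$ as $s\to\infty$, where $0<\gamma_1<\infty$ and $0<\gamma_2\le\infty$.

**(C2)** The density $g$ is continuous and positive at $x$. The kernel $K$ is a bounded density supported in the unit ball. The bandwidth is deterministic, with $nh^p\to\infty$ and $h\log n\to0$.

The target is $\gamma_1=\gamma_1(x)$. Put $1/\gamma=1/\gamma_1+1/\gamma_2$ and $p_x=\gamma/\gamma_1$. With $v_p$ the volume of the unit ball, put $\kappa=v_p\|K\|_2^2$ and $\sigma^2=\kappa\gamma_1^2/p_x$.

For the local rule we argue conditionally on $m$, along any sequence $m\sim v_pg(x)nh^p$. The block length may depend on $m$.

**Remark 1.** Uncensored data correspond to $\lambda_2=0$. The results on the local rule also hold without covariates, with the same proofs: take $m=n$, $h=0$, $\kappa=1$ and all weights equal to one. □

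Let $\bar H(s)=\mathbb P(\log Z>s|X=x)$ and $\pi(s)=\mathbb P(\delta=1|\log Z>s,X=x)$. For $u=\bar H(s)$, define

$$
a(u)=\frac1{\lambda(s|x)},\qquad \ell(u)=\lambda_1(s|x),\qquad \mathcal N(u)=\int_0^u\ell a,\qquad \Gamma(u)=\frac{\int_0^u a}{\mathcal N(u)}.
$$

The functions $a$, $\ell$ and $\Gamma$ extend continuously to $[0,1]$, with $\Gamma(0)=\gamma_1$. The curve $\Gamma$ is the limit of the local Hill plot, and

$$
\Gamma'=a\,(1-\Gamma\ell)/\mathcal N. \tag{2.2}
$$

### 2.2. Asymptotic results for a fixed block length

Let $f_*$ be the marginal density of $\log Z$.

**Theorem 2.1.** *Suppose (C1) and (C2) hold and $b$ is fixed. For the global rule,*

$$
(S_{k^*+1},\widehat\gamma^*)\xrightarrow{\mathcal D}\big(\Sigma,\ \Gamma(\bar H(\Sigma))\big),
$$

*where $\Sigma$ has density proportional to $\pi(s)^{b-1}f_*(s)^b$ on $(0,\infty)$.*

Thus the threshold is drawn towards the mode of $\log Z$ in the whole sample. It depends on $x$ only through the censoring proportion $\pi$.

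For the local rule, let $V_u$ be the product of two independent variables. The first is $v_pK$ evaluated at a uniform point of the unit ball, and the second is Bernoulli with parameter $\ell(u)a(u)$. Put

$$
q_+(u)=\frac{\mathcal N(u)}{a(u)}\,\mathbb E\big[e^{-\Gamma(u)V_u/a(u)}\big],\qquad
q_-(u)=\frac{\mathcal N(u)}{a(u)}\,\mathbb E\big[e^{-\Gamma(u)V_u/a(u)}1_{\{V_u>0\}}\big].
$$

Let $e_{b,i}$ be the Eulerian number, which counts the permutations of $b$ elements with $i$ descents.

**Theorem 2.2.** *Suppose (C1) and (C2) hold and $b$ is fixed. For the local rule, $(k^*/m,\widehat\gamma^*)\xrightarrow{\mathcal D}(U,\Gamma(U))$, where $U$ has density on $(0,1)$ proportional to*

$$
\sum_{i=0}^{b-1}e_{b,i}\,q_-(u)^i\,q_+(u)^{b-1-i}. \tag{2.3}
$$

Both limit densities are positive, and by (2.2), $\Gamma$ is constant only if $\ell$ is. This gives the following.

**Corollary 2.3.** *Under (C1) and (C2), with $b$ fixed, either rule is consistent if and only if $\mathbb P(Y>y|X=x)=y^{-1/\gamma_1}$ for all $y\ge1$.*

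## 3. Blocks of increasing length

This section concerns the local rule. Write $L=\log m$. We need three more conditions.

**(C3)** There exist $\theta>0$ and $A\ne0$ such that $\gamma_1\ell(u)=1-Au^\theta+o(u^\theta)$ as $u\to0$.

**(C4)** $\Gamma'$ does not vanish on $(0,1]$.

**(C5)** $bh^2=o(L)$.

Condition (C3) is a second-order condition. Without censoring, $-\theta$ is the usual second-order parameter. By (2.2), (C4) holds whenever $\lambda_1(\cdot|x)$ is strictly monotone. Condition (C5) holds for every $b$ if $nh^{p+2}$ is bounded.

With $\beta=\gamma_1A/(1+\theta)$, (C3) and (2.2) give

$$
\Gamma(u)-\gamma_1\sim\beta u^\theta,\qquad \Gamma'(u)\sim\theta\beta u^{\theta-1}\qquad(u\to0). \tag{3.1}
$$

For $\theta<1$, let $\Gamma'_{\min}=\min_{(0,1]}|\Gamma'|>0$, and define

$$
\chi=\frac{1+\theta}{1-\theta},\qquad
c_*=\left\{\frac{2\sigma^2}{\theta^2(1+\theta)\beta^2}\left(\frac{2\theta\,(\Gamma'_{\min})^2}{3(1+\theta)\sigma^2}\right)^{\theta}\right\}^{1/(1-\theta)}.
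$$

**Theorem 3.1.** *Suppose (C1)-(C5) hold, and consider the local rule.*

1. *For every $\theta$, consistency of $\widehat\gamma^*$ requires $b/L\to\infty$ and $b/m\to0$.*
2. *If $\theta>1$, these two conditions are sufficient.*
3. *If $\theta<1$ and $b/L\to\infty$, then $\widehat\gamma^*$ is consistent when $\limsup b/L^\chi<c_*$ and inconsistent when $\limsup b/L^\chi>c_*$.*

The next result gives the error, and also covers $\theta=1$. Put

$$
\Lambda=L-\Big(1+\frac1{2\theta}\Big)\log b,\qquad
u_*=\left(\frac{2\sigma^2\Lambda}{\theta^2(1+\theta)\beta^2\,b}\right)^{1/(2\theta)}.
$$

**Theorem 3.2.** *Suppose (C1)-(C5) hold and $b/L\to\infty$. If $\theta<1$, assume $\limsup b/L^\chi<c_*$. If $\theta\ge1$, assume $b\le m^\alpha$ for some $\alpha<2\theta/(1+2\theta)$. Then, for the local rule,*

$$
\frac{k^*}{mu_*}\xrightarrow{\mathbb P}1,\qquad
\sqrt{\frac b\Lambda}\,(\widehat\gamma^*-\gamma_1)\xrightarrow{\mathbb P}\operatorname{sign}(A)\,\frac\sigma\theta\sqrt{\frac2{1+\theta}}.
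$$

To first order the error is deterministic. Since $k^*\ge b/2$, the usual confidence interval, whose length is of order $(k^*)^{-1/2}$, has coverage tending to zero in this setting.

**Corollary 3.3.** *Suppose (C1)-(C5) hold with $\theta<1$. For the local rule, every sequence of block lengths and every $\varepsilon\in(0,1)$,*

$$
\mathbb P\left(|\widehat\gamma^*-\gamma_1|\ge(1-\varepsilon)\frac\sigma\theta\sqrt{\frac{2}{(1+\theta)c_*}}\;L^{-\theta/(1-\theta)}\right)\to1 .
$$

*The constant cannot be increased.*

For comparison, the optimal rate without covariates or censoring is $m^{-\theta/(1+2\theta)}$ (Hall and Welsh, 1984).

**Remark 2.** The choice $b=\lceil L\log L\rceil$ is consistent for every $\theta>0$ under (C1)-(C4). Its error is of order $(\log\log m)^{-1/2}$. □

## 4. Examples

### 4.1. The Pareto design

Ndao *et al.* (2016) simulate $Y$ and $C$ from Pareto laws and use the global rule with $b=15$. Take both laws on $[1,\infty)$ and a bandwidth satisfying (C2). Then $\pi$ is constant, and $\log Z$ is a mixture of exponential variables, so its hazard rate is decreasing.

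By Theorem 2.1, the limit $U$ of $k^*/n$ has density proportional to $u^{14}$ times a nondecreasing function of $u$. It therefore dominates the Beta$(15,1)$ law, and

$$
\mathbb E\,U\ge15/16,\qquad \mathbb P(U\le1/2)\le2^{-15}.
$$

The rule treats nearly the whole sample as extreme. This is harmless in that design, where the response is exactly Pareto.

### 4.2. A Burr response

Let $\mathbb P(Y>y|X=x)=\{(1+y^{|\rho|/\gamma_1})/2\}^{-1/|\rho|}$ for $y\ge1$, with $\rho<0$ and Pareto censoring. Then $\gamma_1\lambda_1(s|x)=1/(1+e^{-|\rho|s/\gamma_1})$, so (C3) and (C4) hold with $\theta=p_x|\rho|$.

Take $\rho=-1$. Without censoring, Theorem 3.2 gives polynomial rates for suitable $b$. With any positive proportion of censoring in the tail, only logarithmic rates are possible. For example, 40% censoring gives $\theta=0.6$, the window $L\ll b\ll L^4$ and the best rate $L^{-3/2}$.

## 5. Conclusion and perspectives

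Under our conditions, the block rule needs blocks much longer than $\log m$, and for $\theta<1$ it also fails when they are too long. These statements are asymptotic, and we have run no simulations. When $\theta$ is close to one, the upper end of the window is far beyond practical block lengths.

We have not treated data-driven bandwidths, or growing blocks for the global rule. We also leave open consistency in two boundary cases: $\theta<1$ with $\limsup b/L^\chi=c_*$, and $\theta=1$ with $b\ge m^{2/3-o(1)}$.

## 6. Appendix: proofs

Let $X_{[k]}$ be the covariate attached to $S_k$, and let $W_k=v_pK((x-X_{[k]})/h)$. Let $V_k$ equal $W_k$ if this observation is uncensored and $0$ otherwise. Put

$$
\Delta_k=S_k-S_{k+1},\quad R_k=\sum_{i\le k}W_i,\quad E_k=R_k\Delta_k,\quad P_k=\sum_{i\le k}E_i,\quad N_k=\sum_{i\le k}V_i,\quad u_j=\frac{jb}m .
$$

Then $\widehat\gamma_k=P_k/N_k$, and for $k'<k$,

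$$
\widehat\gamma_k-\widehat\gamma_{k'}=\frac1{N_k}\sum_{k'<i\le k}(E_i-\widehat\gamma_{k'}V_i)=\frac1{N_{k'}}\sum_{k'<i\le k}(E_i-\widehat\gamma_kV_i). \tag{6.1}
$$

The ranked values are the order statistics of an independent sample. We denote its distribution function by $H_m=1-\bar H_m$ and its density by $f_m$. Its hazard rate is bounded above and, for the local rule, bounded away from zero.

Conditions (C1) and (C2) are assumed throughout. The letters $c$ and $M$ denote positive constants, and "w.h.p." means with probability tending to one. A statement proved for all sequences of indices and histories satisfying some conditions holds uniformly over them, and is used in that form.

### 6.1. Preliminary results

Let $\widetilde\gamma_k$ be the ratio of the expectations of the numerator and denominator of (2.1), evaluated at $\log t=S_{k+1}$.

**Lemma 6.1.** *For the local rule, $\widetilde\gamma_k=\Gamma(\bar H(S_{k+1}))+O(h)$. If $k_0\to\infty$, then uniformly in $k_0\le k<m$,*

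$$
\frac{m\bar H(S_{k+1})}k,\quad \frac{R_k}k,\quad \frac1{\kappa k}\sum_{i\le k}W_i^2,\quad \frac{N_k}{m\mathcal N(k/m)}\ \xrightarrow{\mathbb P}\ 1,
\qquad \widehat\gamma_k-\widetilde\gamma_k=O_{\mathbb P}(k_0^{-1/2}).
$$

**Proof.** Let $\|x'-x\|\le h$. Given $X=x'$ and $\log Z>s$, the mean excess and the probability of being uncensored are within $O(h)$ of their values at $x$, uniformly in $s$. This proves the first claim.

Let $F(s)$ be the sum of $1$, $W_i$, $W_i^2$, $V_i$ or $W_i(S_i-s)$ over the $i$ with $S_i>s$. Then

$$
\mathbb E\sup_{s\ge s_0}|F(s)-\mathbb EF(s)|\le M\{m\bar H_m(s_0)\}^{1/2}.
$$

For the first four sums, this follows from symmetrization and Doob's inequality. The fifth sum is the integral of the second, and $\bar H_m$ decays exponentially.

Summing over dyadic values of $m\bar H_m(s_0)$ gives $|F-\mathbb EF|/(m\bar H_m)=O_{\mathbb P}(k_0^{-1/2})$, uniformly where $m\bar H_m\ge k_0/2$. This range contains $S_{k+1}$ for all $k\ge k_0$, w.h.p. On it $s=O(L)$, so the survival function at $x'$ is $\bar H(s)e^{O(hs)}\sim\bar H(s)$. Finally, the first two moments of a weight tend to $1$ and $\kappa$. □

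Under (C4), the lemma shows that $|\widehat\gamma^*-\gamma_1|$ is bounded away from zero in probability whenever $m/k^*$ is tight. It also gives consistency when $k^*\to\infty$ and $k^*/m\to0$ in probability.

For the next two lemmas we reveal the data from the top. Let $\mathcal F_k$ be generated by $S_1,\ldots,S_{k+1}$ and $(W_i,V_i)_{i\le k}$. Given $\mathcal F_{k-1}$, the spacing $\Delta_k$ is independent of $(W_k,V_k)$ and has density

$$
\psi_k(t)=(m-k)\,f_m(S_k-t)\,\frac{H_m(S_k-t)^{m-k-1}}{H_m(S_k)^{m-k}},\qquad 0<t<S_k .
$$

By (6.1), the increment $I_k=\widehat\gamma_k-\widehat\gamma_{k-1}$ equals $(R_k\Delta_k-\widehat\gamma_{k-1}V_k)/N_k$.

The $b-1$ increments of a block determine its centred values linearly and bijectively. The set of increments giving standard deviation at most one corresponds to a ball of radius $\sqrt b$ in the hyperplane of centred vectors. Its volume is

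$$
\omega_b=b^{b/2}v_{b-1}\le M^{b-1}.
$$

This ball is invariant under permutations of the coordinates. Hence the part where exactly $i$ increments are negative has volume $\omega_be_{b,i}/b!$.

**Lemma 6.2.** *For either rule and any $\eta>0$, there exist $M$ and an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\eta$ such that $\mathbb P(D_j\le y,\mathcal E)\le(Mjby)^{b-1}$ for all $b$, $j$ and $y$.*

**Proof.** Let $\mathcal E$ be the event that $\bar H_m(S_k)\le M_0k/m$ and $H_m(S_k)\ge(m-k+1)/(M_0m)$ for all $k$. By the linear bounds for uniform order statistics (Shorack and Wellner, 1986, Chapter 10), $\mathbb P(\mathcal E)\to1$ as $M_0\to\infty$, uniformly in $m$.

The ratio $f_m/\bar H_m$ is bounded. So $\psi_k(\Delta_k)\le Mk$ when these inequalities hold at $k$ and $k+1$. Since $R_k/N_k\ge1$, the corresponding conditional sub-density of $I_k$ is also at most $Mk$. Multiply over the $b-1$ increments and integrate over a set of volume $\omega_by^{b-1}$. □

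For the global rule, define $q_-(u)=0$ and $q_+(u)=\pi(s)f_*(s)$, where $\mathbb P(\log Z>s)=u$. Let $m'=v_pg(x)nh^p$.

Fix $\varepsilon>0$ and consider $\varepsilon\le k/m\le1-\varepsilon$. Call the history $\mathcal F_{k-1}$ *typical* if $S_k$, $R_{k-1}/m'$, $N_{k-1}/m'$ and $\widehat\gamma_{k-1}$ are within $\varepsilon_m$ of their deterministic limits. By Lemma 6.1 and the uniform convergence of sample quantiles, all these histories are typical w.h.p. if $\varepsilon_m\to0$ slowly enough.

If $|mI_k|\le1$, then $\Delta_k=O(1/m')$. A typical history therefore stays typical over $o(m')$ such steps, with a larger tolerance that still tends to zero.

**Lemma 6.3.** *On typical histories with $k/m\to u$, the conditional density of $mI_k$ at $z$ tends to $q_\pm(u)$ as $m\to\infty$ and $z\to0\pm$. For the local rule, it is at least $c$ on $[-c,c]$ for some $c>0$ and all large $m$.*

**Proof.** The density is

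$$
\mathbb E\left[\frac{N_k}{mR_k}\,\psi_k\Big(\frac{N_kz/m+\widehat\gamma_{k-1}V_k}{R_k}\Big)\,\Big|\,\mathcal F_{k-1}\right].
$$

The function $\psi_k/m$ is bounded. Also $\psi_k(t/m)/m\to fe^{-ft}$ uniformly for bounded $t>0$, where $f$ is the limit of $f_m(S_k)$.

For the local rule, $f=u/a(u)$ and the law of $V_k$ tends to that of $V_u$ in total variation. The density is therefore

$$
\frac{\mathcal N}{a}\,\mathbb E\big[e^{-(\mathcal Nz+\Gamma V_u)/a}\,1_{\{\mathcal Nz+\Gamma V_u>0\}}\big]+o(1),
$$

with all functions evaluated at $u$, in the two limits $z\to0\pm$. Restricting the original expectation to $V_k\ge v$, for a small fixed $v>0$, gives the lower bound.

For the global rule, $V_k>0$ has conditional probability $O(h^p)$. The event $V_k=0$ contributes $\pi f_*1_{\{z>0\}}+o(1)$. □

In the rest of this subsection we consider the local rule, assume (C3) and (C4), and let $b\to\infty$. We now reveal the data from the bottom. Let $\mathcal G_k$ be generated by all covariates and by the labels, values and censoring indicators of the $m-k$ smallest observations. This filtration grows as $k$ decreases. Write

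$$
\int_{S_{k+1}}^{S_k}\sum_{i\le k}W_i\lambda_1(s|X_{[i]})\,ds=\ell_kE_k,\qquad \zeta_k=V_k-\ell_kE_k .
$$

Thus $\ell_k$ is an average of values of $\lambda_1$, and $\zeta_k$ is an increment of a compensated counting process. Hence

$$
\mathbb E[\zeta_k|\mathcal G_k]=0,\qquad \mathbb E[\zeta_k^2|\mathcal G_k]=\mathbb E[V_k^2|\mathcal G_k].
$$

Given $\mathcal G_k$, the hazard rate of $\Delta_k$ at $t$ is $k\{\lambda(S_{k+1}+t|x)+O(h)\}$. So $E_k$ and $\zeta_k$ have uniformly exponential conditional tails.

Call $k$ *regular* if the first three ratios in Lemma 6.1 are within $\varepsilon_m$ of one. This event belongs to $\mathcal G_k$. Let $\Omega$ be the event that all four ratios are within $\varepsilon_m$ of one for all $k\ge b/2$. We choose $\varepsilon_m\to0$ so that $\mathbb P(\Omega)\to1$. At a regular $k\ge b/2$, with $u=k/m$,

$$
\mathbb E[E_k|\mathcal G_k]=a(u)+o(1),\quad \mathbb E[\zeta_k^2|\mathcal G_k]=\kappa\ell(u)a(u)+o(1),\quad \widetilde\gamma_k=\Gamma(u)+o(u^\theta)+O(h). \tag{6.2}
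$$

If $k-1$ is regular too, then $\ell_k=\ell(u)+o(u^\theta)+O(h)$.

**Lemma 6.4.** *Suppose $b/L\to\infty$ and (C5) holds. Then w.h.p., uniformly in $j$ and in $k,k'\ge jb/2$ belonging to block $j$,*

$$
\big|\widehat\gamma_k-\widehat\gamma_{k'}-\Gamma(k/m)+\Gamma(k'/m)\big|\le j^{-1}\big\{o(u_j^\theta)+M\sqrt{L/b}\big\}.
$$

**Proof.** Let $k'<k$ and $v=k'/m$. Put $w_i=1-\Gamma(v)\ell(i/m)$, which is $O(u_j^\theta)$. By (6.1),

$$
N_k(\widehat\gamma_k-\widehat\gamma_{k'})=\sum_{k'<i\le k}\{(1-\widehat\gamma_{k'}\ell_i)E_i-\widehat\gamma_{k'}\zeta_i\}.
$$

Lemma 6.1, (6.2) and (C5) give $1-\widehat\gamma_{k'}\ell_i=w_i+o(u_j^\theta)+O(\sqrt{L/b})$.

Apply Bernstein's martingale inequality, with a union bound over the pairs $(k',k)$. W.h.p., the sums of $\zeta_i$, of $E_i-\mathbb E[E_i|\mathcal G_i]$ and of $w_i(E_i-\mathbb E[E_i|\mathcal G_i])$ are all $O(\sqrt{bL})$. Up to $o(bu_j^\theta)+O(\sqrt{bL})$, the right-hand side above is therefore

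$$
m\int_v^{k/m}(1-\Gamma(v)\ell)\,a=m\mathcal N(k/m)\{\Gamma(k/m)-\Gamma(v)\}.
$$

Divide by $N_k\sim m\mathcal N(k/m)\asymp jb$, and use $\Gamma(k/m)-\Gamma(v)=O(u_j^\theta/j)$. □

Put $d(u)=u\Gamma'(u)/\sigma$, so that $|d(u)|\asymp u^\theta$. Let $\mathbb B$ be a standard Brownian motion.

**Lemma 6.5.** *Let $r\to\infty$, $r/k\to0$, $u=k/m\to0$, $rh^2\to0$ and $\sqrt r\,d(u)\to\mu\in\mathbb R$. Let $\xi=\Gamma(u)+o(r^{-1/2})$ be $\mathcal G_k$-measurable. Conditionally on $\mathcal G_k$, with $k$ regular,*

$$
\Big(\frac1{p_x\sigma\sqrt r}\sum_{k-rt<i\le k}(E_i-\xi V_i),\ \ \frac1r\sum_{k-rt<i\le k}V_i\Big)\xrightarrow{\mathcal D}(\mathbb B_t+\mu t,\ p_xt)
$$

*as processes on any bounded interval.*

**Proof.** Removing $O(r)=o(k)$ observations changes the averages of the weights by $o(1)$ and moves the threshold by $O_{\mathbb P}(r/k)$. So (6.2) applies at every step, with conditional probability tending to one. In particular, $r^{-1}\sum E_i\to\gamma t$.

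Write $E_i-\xi V_i=(1-\xi\ell_i)E_i-\xi\zeta_i$. Since $u^\theta=O(r^{-1/2})$, (2.2) gives

$$
\sqrt r\,(1-\xi\ell_i)\to\sigma\mu/\gamma_1 .
$$

The first part therefore yields the drift $\mu t$.

The martingale differences $\xi\zeta_i$ have exponential tails, and their conditional variances tend to $\gamma_1^2\kappa p_x=p_x^2\sigma^2$. The martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) yields $\mathbb B$. The second component follows from $V_i=\ell_iE_i+\zeta_i$. □

**Lemma 6.6.** *There is $c>0$ with the following property. If $b/L\to\infty$, (C5) holds and $u_j^\theta=O(\sqrt{L/b})$, then for large $m$,*

$$
\mathbb P\big(D_j\le c\sqrt{b/L}\,/(mu_j),\ \Omega\big)\le m^{-2}.
$$

**Proof.** Put $q=\lceil2L\rceil$ and $r=\lfloor b/(3q)\rfloor$. Take $q$ consecutive pieces of length $r$ in the upper half of block $j$. For each piece, let

$$
\Xi=r^{-2}\min_{z,z'}\sum_i(P_i-z'N_i-z)^2 .
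$$

This depends only on the increments within the piece. Apply Lemma 6.5 along subsequences. Given a regular starting index, $\Xi$ converges in law to

$$
p_x^2\sigma^2\min_{z,z'}\int_0^1(\mathbb B_t-z-z't)^2dt .
$$

The limit is positive almost surely and does not involve $\mu$. So there is $c'>0$ such that $\Xi\le c'$ has conditional probability at most $e^{-4}$.

The probability that $\Omega$ holds and at least half of the pieces have $\Xi\le c'$ is at most $2^qe^{-2q}\le m^{-2}$. Otherwise, let $\bar\gamma$ be the mean of the estimates in the block. Since $N_i\le Mjb$,

$$
bD_j^2\ge(Mjb)^{-2}\sum_i(P_i-\bar\gamma N_i)^2\ge(Mjb)^{-2}c'r^2q/2 .
$$

As $r^2q/b\asymp b/L$, the claim follows. □

The next lemma is a version with drift of the classical small ball estimate of Cameron and Martin (1944).

**Lemma 6.7.** *Let $\mathbb X_t=z+\mathbb B_t+\mu t$ and $\alpha,y>0$. As $T\to\infty$,*

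$$
\mathbb E\exp\Big(-\frac{\alpha^2}2\min_{z'}\int_0^T(\mathbb X_t-z')^2dt\Big)=e^{-T(\alpha+\mu^2)/2+o(T)},
$$

$$
\inf_{|z|\le1}\mathbb P\Big(\int_0^T\mathbb X_t^2dt<Ty^2,\ |\mathbb X_T|<1\Big)\ge e^{-T\{1/(8y^2)+\mu^2/2\}-o(T)}.
$$

**Proof.** Expand in the cosine basis. The minimum equals $\sum_{i\ge1}(T/\pi i)^2(G_i+\mu\sqrt T\beta_i)^2$, where the $G_i$ are independent standard normal and $\beta_i=\sqrt2\int_0^1\sin(\pi it)dt$. With $w_i=(\alpha T/\pi i)^2$, the expectation is

$$
\Big(\frac{\alpha T}{\sinh\alpha T}\Big)^{1/2}\exp\Big(-\frac{\mu^2T}2\sum_i\frac{\beta_i^2w_i}{1+w_i}\Big).
$$

Since $\sum\beta_i^2=1$, the first claim follows.

For the second claim, removing the drift costs a factor of at least $e^{-2|\mu|-\mu^2T/2}$. Now compare Wiener measure with the law of the process $d\mathbb X=-\alpha\mathbb X\,dt+d\mathbb B$, where $\alpha>1/(2y^2)$. Its density is

$$
\exp\Big\{\frac\alpha2(\mathbb X_T^2-z^2-T)+\frac{\alpha^2}2\int_0^T\mathbb X_t^2dt\Big\}.
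$$

Under the latter law, $T^{-1}\int_0^T\mathbb X_t^2dt\to1/(2\alpha)<y^2$ in probability, and $\mathbb P(|\mathbb X_T|<1)$ has a positive limit. Both hold uniformly in $|z|\le1$. This gives the lower bound $e^{-\alpha T/4-o(T)}$. Let $\alpha\downarrow1/(2y^2)$. □

**Lemma 6.8.** *Let $u\to0$, $\tau\to\infty$, $b/\tau\to\infty$, $um/b\to\infty$, $\tau h^2\to0$ and $\sqrt\tau\,d(u)\to\mu\in\mathbb R$. Fix $y>0$ and put*

$$
\mathcal I=\frac b\tau\Big(\frac1{8y^2}+\frac{\mu^2}2\Big),\qquad D=\frac{\sigma y\sqrt\tau}{um}.
$$

1. *There is an event $\Omega'$, not depending on $u$ or $j$, with $\mathbb P(\Omega')\to1$, such that $\mathbb P(D_j\le D,\Omega')\le e^{-(1+o(1))\mathcal I}$ whenever $u_j\sim u$.*
2. *If $\limsup\mathcal I/\log(um/b)<1$, then w.h.p. some block with $u_j\sim u$ has $D_j\le(1+o(1))D$.*

**Proof.**

1. Let $\Omega'$ be the part of $\Omega$ where $|\widehat\gamma_k-\widetilde\gamma_k|\le(b\tau)^{-1/4}$ for all $k\ge b/2$. Its probability tends to one by Lemma 6.1. On $\Omega'$, the block mean is $\bar\gamma=\Gamma(u)+o(\tau^{-1/2})$, and $N_i\sim p_xum$ throughout the block.

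   Fix $T$ and cut the block into pieces of length $\lceil T\tau\rceil$, discarding the remainder. For each piece, put
   $$
   \Xi=(p_x\sigma\tau)^{-2}\min_z\sum_i\{P_i-\Gamma(u)N_i-z\}^2 .
   $$
   Within a piece, $(\bar\gamma-\Gamma(u))N_i$ varies by $o(\sqrt\tau)$. Hence, on $\Omega'$, the inequality $D_j\le D$ implies $\sum\Xi\le(1+o(1))y^2b/\tau$.

   By Lemma 6.5, given a regular starting index, $\Xi$ converges in law to the minimum appearing in Lemma 6.7. Apply Markov's inequality to $\exp(-\alpha^2\sum\Xi/2)$ and condition successively on the pieces. The logarithm of the probability is at most
   $$
   \frac b\tau\Big\{\frac{\alpha^2y^2}2-\frac{\alpha+\mu^2}2+\eta_T+o(1)\Big\},
   $$
   where $\eta_T\to0$ as $T\to\infty$. Take $\alpha=1/(2y^2)$ and let $T\to\infty$.

2. Use every second block with $1\le u_j/u\le1+1/\log(um/b)$. There are $(um/b)^{1-o(1)}$ of them. For such a block, let $k=jb$ and
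   $$
   \mathbb X_i=(p_x\sigma\sqrt\tau)^{-1}\sum_{k-i<l\le k}(E_l-\widetilde\gamma_kV_l).
   $$
   Cover the block by consecutive pieces of length $\lceil T\tau\rceil$. The last one may overlap the adjacent unused block.

   Call a piece successful if $\tau^{-1}\sum\mathbb X_i^2\le Ty^2$ over the piece and $|\mathbb X|\le1$ at its end. Also call it successful if $k$ or its own starting index is not regular, or if $|\mathbb X|>1$ at its start. By (6.2) and Lemmas 6.5 and 6.7, each piece succeeds with conditional probability at least $\exp[-T\{1/(8y^2)+\mu^2/2+\eta_T\}]$, where $\eta_T\to0$.

   For $T$ large, all pieces of a block thus succeed with conditional probability at least $(um/b)^{-1+c}$. Hence w.h.p. this happens for some block. On $\Omega$ all indices are regular and $\mathbb X_0=0$, so by induction over the pieces this block satisfies $\sum_{i<b}\mathbb X_i^2\le(1+o(1))by^2$.

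   By the second form of (6.1),
   $$
   N_{k-i}(\widehat\gamma_k-\widehat\gamma_{k-i})=p_x\sigma\sqrt\tau\,\mathbb X_i+O(b|\widehat\gamma_k-\widetilde\gamma_k|).
   $$
   By Lemma 6.1, the remainder is $O_{\mathbb P}(b/\sqrt{um})$, uniformly over the blocks used. It is $o_{\mathbb P}(\sqrt\tau)$ because $b/\tau=O(\log(um/b))$. Since $N_{k-i}\sim p_xum$, we obtain $D_j\le(1+o(1))D$. □

### 6.2. Proofs of main results

**Proof of Theorems 2.1 and 2.2.** Let $\varphi(u)$ be $\omega_b/b!$ times the sum (2.3). For the global rule, this is a constant multiple of $(\pi f_*)^{b-1}$. In both cases $\varphi$ is positive, bounded and continuous on $(0,1)$.

Put $y_m=J^{-1/(b-1)}/m$. The event $D_j\le yy_m$ forces every $mI_k$ within the block to be $o(1)$. By Lemma 6.3 and the volume computation preceding Lemma 6.2,

$$
\mathbb P(D_j\le yy_m\mid\mathcal F_{(j-1)b+1})=J^{-1}y^{b-1}\{\varphi(u_j)+o(1)\},
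$$

uniformly over typical histories with $u_j\in[\varepsilon,1-\varepsilon]$.

Multiply these conditional probabilities. On atypical histories, replace the event by an independent one with the stated probability; this changes nothing w.h.p. It follows that the minima of $D_j/y_m$ over disjoint intervals $I\subset[\varepsilon,1-\varepsilon]$ are asymptotically independent, with survival functions $\exp(-y^{b-1}\int_I\varphi)$.

By Lemma 6.2, the probability that a block outside $[\varepsilon,1-\varepsilon]$ has $D_j\le yy_m$ is at most $\eta+M_\eta\,\varepsilon y^{b-1}+o(1)$. Letting $\varepsilon\to0$, then $y\to\infty$ and $\eta\to0$, we get

$$
\mathbb P(k^*/m\le t)\to\int_0^t\varphi\Big/\int_0^1\varphi .
$$

Lemma 6.1 gives the joint limit with $\widehat\gamma^*$. For the global rule, the change of variable $u=\mathbb P(\log Z>s)$ contributes one more factor $f_*(s)$. □

**Proof of Theorem 3.1, statement 1.** We may pass to subsequences. If $b/m$ is bounded below, so is $k^*/m$, and the estimator is inconsistent. It remains to show that $m/k^*$ is tight when $b=O(L)$. Theorem 2.2 covers bounded $b$.

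Suppose $b\to\infty$ and $b=o(L)$. Take $c$ from Lemma 6.3 and put $y=J^{-1/(b-1)}/c$, which tends to zero. Consider a block with $u_j\in[1/3,2/3]$ and a typical history. At each step, the path stays within $y/m$ of its initial value with conditional probability at least $2cy$. So $D_j\le y/m$ with conditional probability at least $2^{b-1}/J$, and w.h.p. this holds for some such block.

By Lemma 6.2, a block with $u_j\le\varepsilon$ does as well with probability at most $\eta+(M\varepsilon/c)^{b-1}$. This tends to $\eta$ if $\varepsilon$ is small, so $m/k^*$ is tight.

Suppose finally that $b\asymp L$, and let $v\to0$ be arbitrary. By Lemma 6.2, with probability at least $1-\eta-o(1)$, all blocks with $u_j\le v$ have $D_j\ge c/(vm)$.

Put $u=\max(\sqrt v,1/L)$. Let $\tau\to\infty$ so slowly that $\sqrt\tau\,d(u)$, $\tau h^2$, $\tau/b$ and $\sqrt\tau\,v/u$ all tend to zero. Apply statement 2 of Lemma 6.8 with $y=1$, so that $\mathcal I=o(L)$. It gives a block with $D_j=O(\sqrt\tau/(um))=o(1/(vm))$. Hence $\mathbb P(u_{j^*}\le v)\to0$ for every sequence $v\to0$, which is tightness. □

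**Proof of the remaining results.** Let $b/L\to\infty$ and $b/m\to0$, and put $u_0=(L/b)^{1/(2\theta)}$. By (3.1) and (C4), $\Gamma'$ has constant sign and $|\Gamma'(u)|\asymp u^{\theta-1}$ on $(0,1]$. Fix $M$ large enough and any $\varepsilon>0$. By Lemmas 6.4 and 6.6, w.h.p. and simultaneously in $j$,

$$
D_j\ge c\,(b/m)\,u_j^{\theta-1}\qquad\text{if }u_j\ge Mu_0, \tag{6.3}
$$

$$
D_j=(1+o(1))\,(b/m)\,|\Gamma'(u_j)|/\sqrt{12}\qquad\text{if }u_j\ge\varepsilon, \tag{6.4}
$$

$$
D_j\ge c\sqrt{b/L}\,/(mu_j)\qquad\text{if }u_j\le Mu_0. \tag{6.5}
$$

*Step 1: consistency for $\theta>1$.* Here $\Gamma'(u)\to0$ as $u\to0$. By (6.4), a block near a sufficiently small fixed $\varepsilon'$ beats all blocks with $u_j\ge\varepsilon$. So $k^*/m\to0$ in probability, while $k^*\ge b/2\to\infty$. This proves statement 2 of Theorem 3.1.

*Step 2: the best block in the tail.* Assume $b\le m^\alpha$ with $\alpha<2\theta/(1+2\theta)$. Then $\Lambda\asymp L$, $u_*\asymp u_0$ and $\log(u_*m/b)\sim\Lambda$. Take $M$ so large that $Mu_0\ge2u_*$. Put

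$$
\tau=\frac b\Lambda,\qquad D_*=\frac{\sigma\sqrt\tau}{u_*m}\sqrt{\frac{1+\theta}{8\theta}} .
$$

We claim that the minimum of $D_j$ over $u_j\le Mu_0$ is $(1+o_{\mathbb P}(1))D_*$, and that it is attained where $u_j/u_*\to1$ in probability.

Apply Lemma 6.8 with $u=tu_*$ and $D=zD_*$. Then $\mu^2/2=t^{2\theta}/(1+\theta)$ and $y=zt\sqrt{(1+\theta)/(8\theta)}$. Hence

$$
\frac{\mathcal I}\Lambda=\phi(t,z):=\frac{\theta z^{-2}t^{-2}+t^{2\theta}}{1+\theta}.
$$

The weighted arithmetic-geometric mean inequality gives $\phi(t,1)\ge1$, with equality only at $t=1$.

Since $\phi(1,z)<1$ for $z>1$, statement 2 of the lemma shows that the minimum is at most $(1+o_{\mathbb P}(1))D_*$. By (6.5), blocks with $u_j/u_*$ below a small constant have $D_j\ge2D_*$.

The other blocks have $t=u_j/u_*$ in a compact subset of $(0,\infty)$, and there are $e^{(1+o(1))\Lambda}$ of them. Statement 1 of the lemma and a union bound exclude $D_j\le zD_*$ wherever $\phi(t,z)$ stays above a constant greater than one. For $z<1$, this covers every $t$. For any $\eta>0$ and a suitable $z>1$, it covers every $t$ with $|t-1|\ge\eta$. The claim follows.

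If the selected block is this one, then (3.1), (6.2) and Lemma 6.1 give

$$
\widehat\gamma^*-\gamma_1=(1+o_{\mathbb P}(1))\beta u_*^\theta+O_{\mathbb P}(h+b^{-1/2}). \tag{6.6}
$$

The last term is $o_{\mathbb P}(u_*^\theta)$ by (C5). This is the limit stated in Theorem 3.2.

*Step 3: Theorem 3.2 for $\theta\ge1$.* By (6.3), blocks with $u_j\ge Mu_0$ satisfy $D_j\ge c(b/m)u_0^{\theta-1}\asymp LD_*$. So the block of Step 2 is selected w.h.p.

*Step 4: the case $\theta<1$.* By (6.3) and (6.4), the minimum of $D_j$ over $u_j\ge Mu_0$ is $(1+o_{\mathbb P}(1))D_\infty$, where

$$
D_\infty=b\,\Gamma'_{\min}/(m\sqrt{12}).
$$

W.h.p., it is attained where $u_j$ exceeds a fixed positive constant.

If $b/L^\chi\to\infty$, then (6.5) shows that the other blocks satisfy

$$
D_j\ge c\,(b/m)\,(b/L^\chi)^{(1-\theta)/(2\theta)}\gg D_\infty .
$$

The estimator is then inconsistent.

If $b=O(L^\chi)$, then Step 2 applies with $\Lambda\sim L$. Substituting the value of $u_*$ gives

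$$
\Big(\frac{D_*}{D_\infty}\Big)^2\sim\Big(\frac b{c_*L^\chi}\Big)^{(1-\theta)/\theta}.
$$

The tail block is therefore selected w.h.p. when $\limsup b/L^\chi<c_*$. The other minimum wins along any subsequence on which $b/L^\chi$ has a limit greater than $c_*$. This completes the proofs of Theorems 3.1 and 3.2.

*Step 5: Corollary 3.3.* Every subsequence has a further subsequence along which one of two things happens. In the first case $m/k^*$ is tight, and the bound is immediate. In the second case $b/L\to\infty$ and $\lim b/L^\chi\le c_*$. Then, w.h.p., either $k^*/m$ exceeds a positive constant or (6.6) holds, and both give the bound. Sharpness follows from Theorem 3.2 with $b\sim c'L^\chi$ and $c'\uparrow c_*$, whenever these block lengths satisfy (C5). □

The sharpness assertion of Corollary 3.3 is thus to be read for bandwidths with $h^2L^{\chi-1}\to0$, which include every bandwidth that decays as a power of $n$.

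## References

Beirlant, J., Guillou, A., Dierckx, G., Fils-Villetard, A., 2007. Estimation of the extreme value index and extreme quantiles under random censoring. Extremes 10, 151-174.

Belzile, L.R., Davison, A.C., 2026. Choosing the threshold in extreme value analysis. Preprint: arXiv:2606.28540.

Bhattacharya, A., Chen, B., van der Hofstad, R., Zwart, B., 2020. Consistency of the PLFit estimator for power-law data. Preprint: arXiv:2002.06870.

Boucheron, S., Thomas, M., 2015. Tail index estimation, concentration and adaptivity. Electronic Journal of Statistics 9, 2751-2792.

Cameron, R.H., Martin, W.T., 1944. The Wiener measure of Hilbert neighborhoods in the space of real continuous functions. Journal of Mathematics and Physics 23, 195-209.

Csörgő, M., Révész, P., 1979. How small are the increments of a Wiener process? Stochastic Processes and their Applications 8, 119-129.

Drees, H., de Haan, L., Resnick, S., 2000. How to make a Hill plot. Annals of Statistics 28, 254-274.

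Drees, H., Janßen, A., Resnick, S.I., Wang, T., 2020. On a minimum distance procedure for threshold selection in tail analysis. SIAM Journal on Mathematics of Data Science 2, 75-102.

Drees, H., Kaufmann, E., 1998. Selecting the optimal sample fraction in univariate extreme value estimation. Stochastic Processes and their Applications 75, 149-172.

Einmahl, J.H.J., Fils-Villetard, A., Guillou, A., 2008. Statistics of extremes under random censoring. Bernoulli 14, 207-227.

Erdős, P., Rényi, A., 1970. On a new law of large numbers. Journal d'Analyse Mathématique 23, 103-111.

Ethier, S.N., Kurtz, T.G., 1986. Markov Processes: Characterization and Convergence. Wiley, New York.

Goegebeur, Y., Guillou, A., Schorgen, A., 2014. Nonparametric regression estimation of conditional tails: the random covariate case. Statistics 48, 732-755.

Hall, P., Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. Annals of Statistics 12, 1079-1084.

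Hill, B.M., 1975. A simple general approach to inference about the tail of a distribution. Annals of Statistics 3, 1163-1174.

Mogul'skii, A.A., 1974. Small deviations in a space of trajectories. Theory of Probability and its Applications 19, 726-736.

Ndao, P., Diop, A., Dupuy, J.-F., 2016. Nonparametric estimation of the conditional extreme-value index with random covariates and censoring. Journal of Statistical Planning and Inference 168, 20-37.

Schneider, L.F., Krajina, A., Krivobokova, T., 2021. Threshold selection in univariate extreme value analysis. Extremes 24, 881-913.

Shorack, G.R., Wellner, J.A., 1986. Empirical Processes with Applications to Statistics. Wiley, New York.
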